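# False alarms in point tracking: a change-of-variables approach

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof that the trajectory criterion of Primet and Moisan is a number of false alarms. The data are $K$ frames of independent points, uniformly distributed in the unit square, and trajectories have at least three points and may contain holes. When a trajectory is described by its two endpoints and its accelerations, the event to be controlled lies in a product set, and one determinant bounds its probability. The expected number of detections at level $\varepsilon$ is then at most $\varepsilon/(2K)$, whereas the original statement gives $\varepsilon$. Thanks to this margin, the criterion for trajectories without holes, originally proved separately, follows at once.

**Keywords** point tracking · a-contrario detection · number of false alarms · change of variables

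## 1 Introduction

Following particles, cells or vehicles through a video often comes down to linking points detected in successive frames. Some of these points are spurious and some true points are missed, so one needs a rule to decide whether a smooth chain of points could be an accident. Primet and Moisan (2012) proposed such a rule. They attach an explicit score to every trajectory, and show that in uniform random data, on average, at most $\varepsilon$ trajectories have a score below $\varepsilon$. This guarantee (their Proposition 9, and their Proposition 3 when holes are forbidden) is the main mathematical result of their paper. We give it a simpler proof.

### 1.1 Related work

Numbers of false alarms come from the a-contrario theory of Desolneux, Moisan, and Morel (2008). Grosjean and Moisan (2009) give a general way of building them, which consists in multiplying tail probabilities by weights whose inverses sum to at most one.

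Primet and Moisan (2012) prove their result with holes in four steps. They import this general construction (their Proposition 1 and Remark 1), bound the probability of a small acceleration by conditioning each point on the previous two (Proposition 7), solve a relaxed optimization problem over hole sizes (Proposition 8), and count trajectories (Proposition 9). Trajectories without holes need their own probability bound and their own count (Propositions 2 and 3), because the general formula is $\ell$ times too large for such a trajectory of length $\ell$.

Abergel and Moisan (2014) accelerate the detection algorithm by cutting the sequence into overlapping chunks. Dimiccoli, Jacob, and Moisan (2015) apply the method to fluorescence imaging. They recall the same probability bound without holes and appeal to the same general construction. We are not aware of another proof of the result with holes.

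The tools we use are classical. Taking second differences as coordinates is the usual way to view a field with Laplacian interaction as an integrated random walk (see Caravenna and Deuschel, 2008). The determinant we need is that of the Laplacian of a weighted path with fixed ends, an instance of Kirchhoff's matrix-tree formula. We compute it directly.

### 1.2 Successive conditioning versus a change of variables

The original argument leaves the first two points of a trajectory free and constrains the others one after another. We leave the *first and last* points free, and treat all accelerations at once through one linear map. The requirement that the last point lie in the image then brings an extra factor $(\ell-1)^{-2}$ at no cost. This factor is summable in $\ell$, which strengthens the result and removes the need for a separate proof without holes.

The original proof is already elementary, and we keep two of its ingredients: the count of trajectories and the bound on the product of the gaps. For the latter, the optimization step amounts to the inequality of arithmetic and geometric means. That inequality, linearity of expectation and the effect of a linear map on volumes are all that we use.

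The whole proof is in Section 2.2. Sections 2.3 and 2.4 discuss other data models and the accuracy of the bound. Section 3 recovers the criteria without holes, and Section 4 concludes.

## 2 Trajectories with holes

### 2.1 The a-contrario setting

The definitions are those of Primet and Moisan (2012). In the *naive model*, each of $K\geqslant 3$ frames contains $N\geqslant 1$ points, and all these points are independent and uniformly distributed in $\Omega=[0,1]^2$.

**Definition 1 (Trajectories)** *A trajectory $T$ of size $s\geqslant 3$ is a choice of frames $\tau_1<\dots<\tau_s$ and of one point index in each of them. The corresponding random points form a tuple $X_T\in\Omega^s$. The length of $T$ is $\ell=\tau_s-\tau_1+1$ and its gaps are $g_q=\tau_{q+1}-\tau_q$ for $1\leqslant q\leqslant s-1$. Each gap larger than 1 marks a hole. The number of holes is written $p-1$, so that $T$ has $p$ runs of consecutive frames.*

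**Definition 2 (Maximal acceleration)** *The velocities and accelerations of positions $y=(y_1,\dots,y_s)$ observed at times $\tau_1,\dots,\tau_s$ are*

$$v_q=\frac{y_{q+1}-y_q}{g_q}\quad(1\leqslant q\leqslant s-1),\qquad a_q=v_q-v_{q-1}\quad(2\leqslant q\leqslant s-1).$$

*The maximal acceleration is $a_{\max}(y)=\max_q\|a_q\|$, for the Euclidean norm.*

**Definition 3 (Number of False Alarms)** *Given a family of functions $(F_T)_T$, a trajectory $T$ is $\varepsilon$-meaningful if $F_T(a_{\max}(X_T))\leqslant\varepsilon$. The family is a Number of False Alarms (NFA) for $a_{\max}$ if, for every $\varepsilon>0$, the expected number of $\varepsilon$-meaningful trajectories in the naive model is at most $\varepsilon$.*

### 2.2 Number of false alarms

**Proposition 1 (Probability bound)** *Let $T$ have length $\ell$ and size $s$, and let $G=g_1\cdots g_{s-1}$. In the naive model, for every $\delta>0$,*

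$$\mathbb P\big(a_{\max}(X_T)\leqslant\delta\big)\leqslant\frac{G^2}{(\ell-1)^2}\,(\pi\delta^2)^{s-2}.\tag{1}$$

*Proof* — This probability is the volume of $E=\{y\in\Omega^s,\ a_{\max}(y)\leqslant\delta\}$. The linear map of $(\mathbb R^2)^s$

$$\Phi(y)=(y_1,\,y_s,\,a_2,\dots,a_{s-1})$$

sends $E$ into the product of $\Omega^2$ and $s-2$ discs of radius $\delta$, a set of volume $(\pi\delta^2)^{s-2}$. It thus suffices to show that $\det\Phi=(\ell-1)^2/G^2$.

With $v_1$ in place of $y_s$, the map is block triangular with $2\times2$ diagonal blocks $I,\ I/g_1,\dots,I/g_{s-1}$, so its determinant is $1/G^2$. Since

$$y_s=y_1+\sum_{q=1}^{s-1}g_qv_q=(\ell-1)\,v_1+y_1+\sum_{q=2}^{s-1}(\tau_s-\tau_q)\,a_q,$$

putting $y_s$ back multiplies this determinant by $(\ell-1)^2$. □

**Proposition 2 (NFA for trajectories with holes)** *For a trajectory $T$ with length $\ell$, size $s$ and $p$ runs, let*

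$$\mathrm{NFA}_T(\delta)=K\ell\,(K-\ell+1)\binom{\ell}{s}N^s\,(\pi\delta^2)^{s-2}\left(\frac{\ell-s}{p-1}+1\right)^{2p-2},\tag{2}$$

*the last factor being 1 when $p=1$. In the naive model, for every $\varepsilon>0$,*

$$\mathbb E\Big(\#\big\{T,\ \mathrm{NFA}_T(a_{\max}(X_T))\leqslant\varepsilon\big\}\Big)\leqslant\frac{\varepsilon}{2K}.\tag{3}$$

*In particular, (2) is a Number of False Alarms for $a_{\max}$.*

*Proof* — The $p-1$ gaps larger than 1 add up to $\ell-s+p-1$. By the inequality of arithmetic and geometric means, $G^2$ is therefore at most the last factor of (2). Applying (1) with the $\delta$ that solves $\mathrm{NFA}_T(\delta)=\varepsilon$, we get

$$\mathbb P(T\text{ is }\varepsilon\text{-meaningful})\leqslant\frac{\varepsilon}{K\ell(\ell-1)^2}\cdot\frac{1}{(K-\ell+1)\binom{\ell}{s}N^s}.$$

At most $(K-\ell+1)\binom{\ell}{s}N^s$ trajectories have length $\ell$ and size $s$ (choose the first frame, the $s$ frames among $\ell$, and the points). For each $\ell$, the size takes fewer than $\ell-1$ values. Summing over $T$, the expectation in (3) is at most

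$$\frac{\varepsilon}{K}\sum_{\ell\geqslant3}\frac{1}{\ell(\ell-1)}=\frac{\varepsilon}{2K}.\qquad\square$$

Formula (2) is Equation (23) of Primet and Moisan (2012), so the proof of their Proposition 9 is complete. The rest of the paper only deals with variants and consequences.

### 2.3 Variable number of points and rectangular images

Suppose that frame $k$ contains $N_k$ points, all points being independent and uniform in a Borel set $\Omega$ of finite positive area $|\Omega|$. Then (3) still holds if, in (2), we replace $\pi\delta^2$ by $\pi\delta^2/|\Omega|$ and $N^s$ by any deterministic number $M_T\geqslant N_{\tau_1}\cdots N_{\tau_s}$.

Indeed, a dilation brings us back to $|\Omega|=1$, and the proof of Proposition 1 uses nothing about $\Omega$ but its area. In the proof of Proposition 2, the terms $1/M_T$ add up to at most 1 over the trajectories that use a given set of frames. At most $(K-\ell+1)\binom{\ell}{s}$ such sets have length $\ell$ and size $s$, so the final sum is unchanged. This covers the variants in Section 3.3 of Primet and Moisan (2012).

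### 2.4 Theoretical analysis

The order of magnitude $\varepsilon/K$ in (3) cannot be improved.

**Proposition 3 (Lower bound)** *In the model of Section 2.1, define $\delta>0$ by $3K(K-2)N^3\pi\delta^2=\varepsilon$. If $\delta\leqslant1$, the expectation in (3) is at least $(1-\delta)^4\,\varepsilon/(12K)$.*

*Proof* — Consider the $(K-2)N^3$ trajectories with $\ell=s=3$. Such a trajectory is $\varepsilon$-meaningful exactly when $y_2$ lies within distance $\delta/2$ of $(y_1+y_3)/2$. With probability $(1-\delta)^4$, both $y_1$ and $y_3$ lie in $[\delta/2,1-\delta/2]^2$, and the disc allowed for $y_2$ is then contained in $\Omega$. The expectation is thus at least $(K-2)N^3(1-\delta)^4\pi\delta^2/4$, which is the announced value. □

Hence (2) remains a NFA when it is divided by a positive constant $c\leqslant2K$. Letting $\varepsilon\to0$ shows that it no longer does when $c>12K$.

## 3 Trajectories without holes

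### 3.1 Number of false alarms

Proposition 3 of Primet and Moisan (2012) now needs no new estimate.

**Proposition 4 (NFA for trajectories without holes)** *In the model of Section 2.1, the functions*

$$\mathrm{NFA}^0_T(\delta)=K(K-\ell+1)\,N^\ell\,(\pi\delta^2)^{\ell-2},$$

*indexed by the trajectories without holes, form a Number of False Alarms for $a_{\max}$.*

*Proof* — Here $s=\ell$ and $p=1$, so $\mathrm{NFA}_T=\ell\cdot\mathrm{NFA}^0_T\leqslant K\cdot\mathrm{NFA}^0_T$. Apply (3) at level $K\varepsilon$. □

The same line shows that (2) divided by $\ell$ is a NFA for all trajectories, with or without holes. Allowing holes therefore need not raise the score of a trajectory that has none.

### 3.2 Data quantization

For completeness, we also derive the discrete criteria (Propositions 4 and 5 of Primet and Moisan, 2012), which concern trajectories without holes. Here the argument is essentially theirs, written as a count, and we claim no improvement of the bound.

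Let $\Omega$ be a nonempty finite subset of $\mathbb Z^2$, and let frame $k$ contain $N_k$ points, all points being independent and uniform in $\Omega$. Without holes, the accelerations belong to $\mathbb Z^2$. They are measured by

$$a^d(w)=\frac{\#\{z\in\mathbb Z^2,\ \|z\|\leqslant\|w\|\}}{\#\Omega},\qquad a^d_{\max}(y)=\max_q a^d(a_q).$$

**Proposition 5 (Discrete NFA for trajectories without holes)** *In this model, the functions*

$$\mathrm{NFA}^d_T(\alpha)=K(K-\ell+1)\,N_{\tau_1}\cdots N_{\tau_\ell}\;\alpha^{\ell-2},$$

*indexed by the trajectories without holes, form a Number of False Alarms for $a^d_{\max}$.*

*Proof* — For $\alpha>0$, the set $D=\{w\in\mathbb Z^2,\ a^d(w)\leqslant\alpha\}$ is finite. If it is not empty, it lies in the lattice disc defined by an element of largest norm, so $\#D\leqslant\alpha\cdot\#\Omega$. The injective map $y\mapsto(y_1,y_2,a_2,\dots,a_{\ell-1})$ sends $\{y\in\Omega^\ell,\ a^d_{\max}(y)\leqslant\alpha\}$ into $\Omega^2\times D^{\ell-2}$, so this event has probability at most $\alpha^{\ell-2}$.

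Taking $\alpha$ such that $\mathrm{NFA}^d_T(\alpha)=\varepsilon$, we see that each interval of $\ell$ frames carries on average at most $\varepsilon/(K(K-\ell+1))$ trajectories that are $\varepsilon$-meaningful. There are $K-\ell+1$ such intervals and fewer than $K$ lengths. □

## 4 Conclusion

For independent uniform points in the square, one determinant and one sum prove the Primet–Moisan guarantee, both with and without holes. They also show that, at a small level $\varepsilon$, the criterion with holes produces on average a number of false alarms of order $\varepsilon/K$.

These results concern the criterion only, and say nothing about the extraction algorithm or its recall on real data. The original implementation also combines holes with quantized accelerations. No proposition is stated for that combination in the original paper, and we have not treated it.
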